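# What lossless federated linear regression must reveal beyond the model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Privacy-preserving; Lossless accuracy; Information leakage; Fisher information; Local privacy

## Abstract

Noise that shrinks together with the local updates lets federated learning (FL) converge to the exact model. Such a protocol gives the model away, but it might still hide everything else. We determine what it cannot hide in noiseless linear regression of dimension $d$, when the server sees all messages and the clients share no secret randomness.

First, let each client hold one record, with features that lie in a countable set and jointly span $\mathbb R^d$. For almost every true model, whenever a protocol recovers the model exactly, its transcript also identifies $d$ clients and the nested subspaces spanned by their features. In particular, one record is recovered up to scale. This is tight, since Gaussian elimination reveals only the model and such a chain.

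Second, let two or more clients hold $d$ linearly independent records in total, and measure leakage by the Fisher information about the features with the model held fixed. Smooth protocols can reach mean squared error $\alpha\to0$ with leakage at most $(L_k+o(1))\log(1/\alpha)$ for each client $k$ if and only if

$$\sum_k \frac{\beta_k^2}{\beta_k^2+L_k}\le 1,$$

where $\beta_k$ is the nuclear norm of the client's block of the inverse design matrix. The boundary is approached by a scheme that keeps the noise at a fixed multiple of the root mean square update.

## 1. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [2]. The clients' messages can still expose these data [3], so they are commonly perturbed before transmission. Noise calibrated for differential privacy (DP) leaves an error in the final model.

Liu et al. [1] proposed to avoid this error in Internet of Things (IoT) systems, where encryption and pairwise communication are too costly. Each client adds noise whose norm is $c$ times the norm of its update, and filters this noise by direction. If the updates vanish, so does the noise, and the accuracy can be lossless. The privacy of the scheme was assessed by experiments.

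The usual objection to lossless privacy is that the exact solution changes when the data change [4,5]. This objection misses the regime in which the noise of [1] actually vanishes. In that regime one model fits every client, and it remains a solution when a record is replaced by another record that it also fits. A trusted curator could publish the exact model and reveal nothing about which of these records a client holds. This leads to the following question.

*Once the exact model is conceded, what else must a lossless protocol reveal, about whom, and how fast?*

In this work, we answer the question for noiseless linear regression, with a server that sees all messages and clients that share no secrets. The lower bounds allow arbitrary interaction and are not tied to an update rule. Our **contribution** is threefold:

- For one record per client, with spanning features from a countable set, we identify what must be revealed. For almost every model, exact recovery exposes a complete flag, that is, a chain of subspaces of dimensions $1,\dots,d$ spanned by the features of identified clients. Gaussian elimination reveals no more (Theorem 1).
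- For exactly determined systems and smooth protocols, we prove a non-asymptotic inequality between the accuracy and the Fisher information leakages of the individual clients (Theorem 2).
- We give a scheme with a constant noise-to-update ratio that meets this inequality in the limit (Theorem 3). This determines the whole region of leakage rates for such systems (Corollary 1), and so treats in this setting the unequal privacy budgets that [1] lists as future work.

Section 2 reviews the setting and earlier work, and Section 3 gives the threat model. Section 4 describes our attack and our noise scheme. Section 5 states the results, and Section 6 concludes. The proofs are in the Appendix.

We use the following **notation**:

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the sum of the singular values.
- $K$ is the number of clients, and $w\in\mathbb R^d$ is the true model.
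- $\tau_t=(m_1,\dots,m_t)$ denotes the first $t$ messages, and $\tau$ the whole transcript.
- $h$ is the Hellinger distance, $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

## 2. Preliminary and related work

### 2.1. Federated learning

Client $k$ holds $n_k$ records, consisting of a feature matrix $A_k\in\mathbb R^{n_k\times d}$ and labels $y_k=A_kw$. Its loss at a model $v$ is $\frac12\|A_kv-y_k\|^2$. Stacking the $A_k$ gives the *design* $A$. If $A$ has rank $d$, then $w$ is the unique minimizer of the total loss. When $n_k=1$, we write $a_k$ for the single feature vector.

### 2.2. Privacy-preserving FL

**Secure computation.** Secure aggregation [6] relies on secrets shared among clients, which our threat model excludes. Kushilevitz [7] characterized the finite two-party functions that can be computed while revealing only the output. Maji et al. [8] extended this to statistical security, and Ada et al. [9] studied approximate privacy. Like these works, we examine the first messages that reveal something. Our obstruction, however, can disappear on finite domains (Remark 3).

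**Differential privacy.** Nozari et al. ruled out DP for exact average consensus [4], and for stable optimization algorithms with vanishing message noise [5]. Wang and Nedić [10] combine exact convergence with a finite budget, under an adjacency that makes the two objectives behave alike near the optimum. Our neighboring datasets share the optimum but have different Hessians. Asi et al. [11] obtain nearly exponential rates for interpolation problems with quadratic growth by shrinking the noise. They use a trusted curator, for whom our question is trivial.

**Fisher information.** Hannun et al. [12] proposed Fisher information as a measure of leakage, and Guo et al. [13] used it to bound reconstruction error. We apply it with the model held fixed. Our converse uses a separately concave potential, a method due to Burkholder [14] that also appears in interactive information complexity [15,16].

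### 2.3. Privacy attacks against FL

Gradient inversion recovers records from updates of a known form [3,17]. Closest to Theorem 1, Y. Liu et al. [18] show that an eavesdropper can identify local equations from particular distributed linear solvers. Our attack applies to every protocol, including protocols designed to defeat it, and we determine exactly how much it is guaranteed to recover.

## 3. Problem setup

### 3.1. Threat model

A *protocol* is a finite or infinite sequence of steps, each producing a message in a standard Borel space. Step $t$ belongs to a fixed party $k_t$, where $k_t=0$ denotes the server. A client $k$ draws its message from a kernel

$$m_t\sim Q_t(\,\cdot\mid\tau_{t-1},A_k,y_k).$$

The server's kernels depend only on $\tau_{t-1}$. We write $P_{A,w}$ for the law of the transcript.

Messages may be empty, so fixing the speaking order loses no generality. The model covers independent private coins and memory, public coins, client sampling and data-independent dropout. It includes the scheme of [1].

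As in [1], the adversary is an **honest-but-curious server** or an **eavesdropper**. It knows the protocol and sees $\tau$.

### 3.2. Design goals

- **Utility.** The output is a measurable function $\hat w(\tau)$, for example the limit of the global models. A protocol is *lossless* at $(A,w)$ if $\hat w=w$ almost surely. It is *$\alpha$-accurate* at $A$ if $\mathbb E_{A,w}\|\hat w-w\|^2\le\alpha$ for all $\|w\|\le1$.
- **Privacy.** The transcript should not distinguish between datasets that the same model fits. For finite protocols with differentiable transcript density $p_{A,w}$, the *leakage* of client $k$ is

$$\mathcal L_k=\sup_{\|w\|\le1}\ \mathbb E_{A,w}\big\|\nabla_{A_k}\log p_{A,w}(\tau)\big\|_F^2. \tag{1}$$

In (1), $w$ is fixed and the labels $A_kw$ move with the features. A curator who publishes only $w$ therefore has zero leakage.

## 4. Our approach

### 4.1. Overview

A client that wants to help without exposing its features must report something that depends only on $w$. It knows only its own labels, so it must rely on what the other clients have already said about $w$. Its message then leaks in proportion to the uncertainty that they have left. A client is therefore protected only by staying behind the others. At infinite precision this forces an ordering of the clients, and at finite precision it forces a trade-off between them.

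### 4.2. Our likelihood attack

Suppose that each client holds one record, with features in a countable set $\mathcal A\subset\mathbb R^d$. The attacker first computes $\hat w$. For $b\in\mathcal A$, let $p_{k,t}(b)$ be the likelihood of the messages sent by client $k$ up to step $t$ under the record $(b,\langle b,\hat w\rangle)$. At each step, densities are taken with respect to a mixture of these countably many kernels.

The attacker *discards* $b$ if $p_{k,t}(b)=0$ for some $t$, or if $p_{k,t}(b')/p_{k,t}(b)\to\infty$ for some $b'\in\mathcal A$. The remaining vectors form the *candidate list* $\mathcal C_k$. The attack uses the whole transcript, and we make no claim about its running time.

### 4.3. Our additive noise scheme

Suppose that $A$ is square and invertible. Write $A^{-1}=[B_1\ \cdots\ B_K]$, where $B_k$ has $n_k$ columns. Fix *shares* $\theta_k>0$ with $\sum_k\theta_k=1$, and define

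$$\beta_k=\|B_k\|_*,\qquad \Lambda_k=\frac{\beta_k}{\theta_k}(B_k^\top B_k)^{1/2}. \tag{2}$$

The share $\theta_k$ is the fraction of the current squared error that is left with client $k$. A larger share protects that client better.

> **Algorithm 1.** Perturbation with a constant noise-to-update ratio
>
> **Input:** shares $\theta_k$; noise ratio $c>0$; width $s>0$; number of rounds $T$.
>
> 1. Each client sends $\tilde A_k=A_k+s\,\Xi_k$. The entries of $\Xi_k$ are independent, with density proportional to $(1-u^2)^4$ on $[-1,1]$.
> 2. The server stops if $\tilde A$ is singular. Otherwise it computes $\tilde B_k$ and $\tilde\Lambda_k$ from $\tilde A$ as in (2). It sets $w^{(0)}=0$, $\gamma=1/(1+c^2)$ and $r_i=(1-\gamma)^{i/2}$.
> 3. **For** $i=0,\dots,T-1$, each client draws a fresh $g_{k,i}\sim\mathcal N(0,I)$ and sends
> $$m_{k,i}=(2I-A_k\tilde B_k)(y_k-A_kw^{(i)})+c\,r_i\,\tilde\Lambda_k^{-1/2}g_{k,i},$$
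> and the server sets $w^{(i+1)}=w^{(i)}+\gamma\sum_k\tilde B_km_{k,i}$.
>
> **Output:** $\hat w=w^{(T)}$.

In the steady state, as $s\to0$, the noise in $\tilde B_km_{k,i}$ is $c$ times the noiseless update in root mean square. This is the scaling principle of [1], except that the scale is public rather than taken from the realized update. The geometric schedule is that of Schalkwijk and Kailath [19]. The factor $2I-A_k\tilde B_k$ approximates $(A_k\tilde B_k)^{-1}$ and removes the leakage caused by the client's own share of the error.

## 5. Theoretical analysis

### 5.1. Assumptions

**Assumption 1.** Each client holds one record. The features $a_1,\dots,a_K$ belong to a countable set $\mathcal A$ and span $\mathbb R^d$.

**Assumption 2.** There are $K\ge2$ clients, each with at least one record, and $A$ is square and invertible.

**Assumption 3 (smooth protocol).** The protocol has finitely many steps. For each client step and each history, the kernel has a density $q(m\mid A_k,y_k)$ with respect to a $\sigma$-finite measure. For every $m$, $\sqrt q$ is continuously differentiable in $(A_k,y_k)$, and the Fisher information matrix is finite and continuous.

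Assumption 3 implies that scores have conditional mean zero [20, Lemma 7.6 and Theorem 7.2]. It is not used in Theorem 1.

### 5.2. What is revealed

**Theorem 1.** *Under Assumption 1, take any protocol and any output $\hat w$. For Lebesgue-almost every $w$, the following holds $P_{A,w}$-almost surely on the event $\{\hat w=w\}$. Every list $\mathcal C_k$ contains $a_k$. Moreover, there are clients $k_1,\dots,k_d$ and subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_d$, with $\dim V_j=j$, such that*

$$\mathcal C_{k_j}\subseteq V_j\setminus V_{j-1},\qquad j=1,\dots,d. \tag{3}$$

*Every chain that satisfies (3) has $V_j=\operatorname{span}(a_{k_1},\dots,a_{k_j})$.*

**Proof.** See Appendix A.

The attacker can check (3) from its own lists. It thus obtains the record of client $k_1$ up to scale, the record of client $k_2$ up to scale and modulo the first, and so on. A complete flag has $d(d-1)/2$ degrees of freedom, compared with $d$ for the model.

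**Remark 1 (tightness).** Number the clients so that $a_1,\dots,a_d$ are independent. In Gaussian elimination, client $j\le d$ publishes $V_j=V_{j-1}+\mathbb Ra_j$ and the orthogonal projection of $w$ onto $V_j$. It computes this projection from the previous one and its own record, and would send a stop symbol if $a_j\in V_{j-1}$. The protocol is lossless, and its transcript is a function of $w$ and the flag. The lists are $\mathcal C_j=\mathcal A\cap(V_j\setminus V_{j-1})$ for $j\le d$, and $\mathcal C_k=\mathcal A$ for $k>d$. Hence (3) cannot be strengthened.

**Remark 2 (DP).** Let $d\ge2$, and give each client one alternative feature vector that is not parallel to its own, however close. For almost every $w$ at which the protocol is lossless, some client's alternative is discarded with probability at least $1/K$. If that alternative were the truth, the test based on $w$ would discard it with probability zero. Thus $(\epsilon,\delta)$-DP fails for all $\epsilon<\infty$ and $\delta<1/K$, even between datasets fitted by the same model.

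**Remark 3 (the continuum of models is needed).** Let $K=d$, let $a_k\in e_k+2\mathbb Z^d$, where $e_k$ is the $k$th basis vector, and let $w\in\{0,\dots,2^n-1\}^d$. Given $u=w\bmod 2^i$, client $k$ sends the parity of $(y_k-\langle a_k,u\rangle)/2^i$. This is the next binary digit of the $k$th coordinate of $w$, as in Dixon's $p$-adic lifting [21]. The protocol is lossless, and its transcript depends on $w$ alone. For these features, privacy is perfect on every such grid, although Theorem 1 applies to almost every real model.

### 5.3. How fast it is revealed

**Theorem 2.** *Under Assumption 2, there is a constant $C_A$, depending only on $A$, with the following property. If a protocol satisfies Assumption 3 and is $\alpha$-accurate at $A$, and if $R=\log(1/\alpha)-C_A>0$, then*

$$\sum_{k=1}^K\frac{\beta_k^2R}{\beta_k^2R+\mathcal L_k}\le1. \tag{4}$$

*A term with $\mathcal L_k=\infty$ is read as zero.*

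**Proof.** See Appendix B.

**Theorem 3.** *Under Assumption 2, fix shares $\theta_k$ and numbers $c,\varepsilon>0$. For every sufficiently small $s>0$, there are constants $C_1,C_2$ such that the following holds for all $\alpha\in(0,1)$. Algorithm 1 with $T=\lceil\log(C_1/\alpha)/\log(1+c^{-2})\rceil$ satisfies Assumption 3, is $\alpha$-accurate at $A$, and has*

$$\mathcal L_k\le\frac{1+\varepsilon}{c^2\log(1+c^{-2})}\;\beta_k^2\Big(\frac1{\theta_k}-1\Big)\log\frac1\alpha+C_2. \tag{5}$$

*If it is run forever, it is lossless.*

**Proof.** See Appendix C.

Call $(L_1,\dots,L_K)\in[0,\infty)^K$ *achievable* if there are smooth $\alpha$-accurate protocols with $\limsup_{\alpha\to0}\mathcal L_k/\log(1/\alpha)\le L_k$ for every $k$.

**Corollary 1.** *Under Assumption 2, $(L_1,\dots,L_K)$ is achievable if and only if $\sum_k\beta_k^2/(\beta_k^2+L_k)\le1$.*

**Proof.** Necessity follows from (4). For sufficiency, choose shares with $\theta_k\ge\beta_k^2/(\beta_k^2+L_k)$, so that $\beta_k^2(1/\theta_k-1)\le L_k$. Apply (5), letting $c\to\infty$ and $\varepsilon\to0$ slowly enough as $\alpha\to0$. □

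**Remark 4.** For two clients, the region is $L_1L_2\ge\beta_1^2\beta_2^2$. If $A$ is orthogonal and the records are split evenly, the best common rate is $(K-1)d^2/K^2$. For any $K$, inequality (4) also shows that at most one client can have leakage $o(\log(1/\alpha))$.

**Remark 5.** For $c=10$, a value used in [1], we have $1/(c^2\log(1+c^{-2}))<1.005$. With $s$ small, a constant noise-to-update ratio therefore gives linear convergence at leakage rates within one percent of the boundary. This statement concerns Algorithm 1, not the unmodified scheme of [1].

## 6. Conclusion and future work

For linear regression with one record per client, exact recovery of the model forces a protocol to reveal as much as Gaussian elimination does, under Assumption 1 and for almost every model. For exactly determined systems and smooth protocols, the clients can divide the Fisher leakage in precisely the ways given by Corollary 1. Noise proportional to the update approaches every optimal division.

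Several questions remain. We have not determined the leakage region of overdetermined systems, or the analogue of Theorem 1 for clients with several records. Large Fisher information does not by itself give an attack, so a finite-time version of Theorem 1 would also be of interest. Our results make no claim about the neural networks tested in [1].

## Appendix A. Proof of Theorem 1

We first treat one alternative per client. Let $d\ge1$, and let $a_1,\dots,a_K$ be nonzero vectors that span $\mathbb R^d$. For each $k$, let $a_k'$ be a vector that is not a nonzero multiple of $a_k$.

Each step $t$ of client $k$ comes with two arbitrary kernels, $Q_t(\cdot\mid\tau_{t-1},y)$ and $Q_t'(\cdot\mid\tau_{t-1},y')$. For a model $w$, we evaluate them at $y=\langle a_k,w\rangle$ and $y'=\langle a_k',w\rangle$. The kernels $Q_t$ and the server's kernels generate the transcript law $P_w$. Along the transcript, define:

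- $h_t(w)$, the Hellinger distance between the two kernels at step $t$, which is zero at server steps;
- $S_t(w)=\sum_{s\le t}h_s(w)^2$, which is a function of $w$ and $\tau_{t-1}$;
- $Z_{k,t}$, the product of $(dQ_s'/dQ_s)(m_s)$ over the steps $s\le t$ of client $k$.

Here $dQ'/dQ$ is the density of the absolutely continuous part. Lebesgue decompositions of kernels on standard Borel spaces can be chosen jointly measurable.

**Proposition 1.** *For almost every $w$, $P_w$-almost surely on $\{\hat w=w\}$, there is a client $k$ with $Z_{k,t}\to0$.*

We need three lemmas. The first is a standard property of Hellinger processes [22, Chapters IV–V].

**Lemma 1.** *Suppose that two laws on sequences have conditional squared Hellinger distances whose sum is at most $\kappa<1$ along every path. Then their total variation distance is at most $\sqrt{2\kappa}$.*

**Proof.** By induction on the length, the affinity $1-h^2$ of the finite-dimensional laws is at least $(1-h_1^2)(1-\kappa+h_1^2)\ge1-\kappa$. Total variation is at most $\sqrt2\,h$. Now let the length tend to infinity. □

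**Lemma 2.** *Let $\Omega=\{w:|\langle a_k,w\rangle|\le\|a_k\|\text{ for all }k\}$. There is $\eta\in(0,0.1)$, depending only on the vectors $a_k$ and $a_k'$, such that for all kernels and outputs, the set*

$$\mathcal G=\{w\in\Omega:\ P_w(\hat w=w,\ S_\infty(w)\le\eta)\ge1-\eta\}$$

*has volume less than $(1-\eta)|\Omega|$.*

**Proof.** Suppose that $|\mathcal G|\ge(1-\eta)|\Omega|$. By rescaling the labels, assume that $\|a_k\|=1$. Below, $C$ denotes constants that depend only on the vectors. We choose small constants $\zeta$, $\kappa$ and $\eta$, in this order.

*Geometry.* Choose $\rho>0$ with $|\langle a_j,a_k\rangle|+2\rho\le1$ whenever $a_j\ne\pm a_k$. For every $y\in[-1,1]$, the disk

$$D_k(y)=\{ya_k+v:\ v\perp a_k,\ \|v\|\le2\rho\}$$

then lies in $\Omega$. When $d=1$, this disk is a point. By the condition on $a_k'$, there is $v_k\perp a_k$ with $\langle a_k',a_k+v_k\rangle=0$. Fix an integer $N$ with $4\|v_k\|/N\le\rho$ for all $k$, and take $\zeta<2/N$.

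*A reference model.* Let $g_k(y)$ be the fraction of $D_k(y)$ that lies outside $\mathcal G$. Then $\int_{-1}^1g_k\le C\eta$. For $x$ uniform on $\Omega$, each $\langle a_k,x\rangle$ has bounded density. Hence we can fix $x\in\mathcal G$ with $g_k(\langle a_k,x\rangle)\le C\eta$ for all $k$.

Along a transcript, put

$$\delta_{k,t}(y,\tilde y)^2=\sum_{s\le t,\ k_s=k}h^2\big(Q_s(\cdot\mid\tau_{s-1},y),\,Q_s(\cdot\mid\tau_{s-1},\tilde y)\big),$$

$$H_t(w)=\sum_k\delta_{k,t}\big(\langle a_k,w\rangle,\langle a_k,x\rangle\big)^2.$$

Each $\delta_{k,t}$ is a pseudometric, and $H_t(w)$ is determined by $\tau_{t-1}$. For fixed $w$, erase every message $m_t$ with $H_t(w)>\kappa$. By Lemma 1,

$$|P_w(E)-P_x(E)|\le\sqrt{2\kappa} \tag{A.1}$$

for every event $E$ determined by the unerased messages.

*Bad models and clean values.* Call $w$ *bad* for a transcript if, for some $t$, we have $H_{t-1}(w)\le\kappa$ and $S_t(w)>\eta$. This event is determined by the unerased messages. By (A.1), it has $P_x$-probability at most $\eta+\sqrt{2\kappa}$ when $w\in\mathcal G$.

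Call $y\in[-1,1]$ *clean for $k$* if at most a fraction $\zeta$ of $D_k(y)$ is bad. The expected bad fraction of $D_k(y)$ is at most $\eta+\sqrt{2\kappa}+g_k(y)$. By Markov's inequality, the following two properties hold for all $k$, with $P_x$-probability at least $1-C(\sqrt\kappa+\eta)/\zeta^2\ge0.9$:

- (i) the values that are not clean for $k$ have total length at most $\zeta$;
- (ii) the value $\langle a_k,x\rangle$ is clean for $k$.

Fix a transcript with these properties. Call $w\in\Omega$ *clean* if $\langle a_k,w\rangle$ is clean for $k$ for every $k$. By (i), clean models fill a fraction at least $1-C\zeta\ge0.9$ of $\Omega$.

*Claim: $H_t(w)\le\kappa$ for all clean $w$ and all $t$.* We use induction on $t$, the case $t=0$ being trivial. Let $y$ and $\tilde y$ be clean for $k$, with $|y-\tilde y|\le4/N$. Draw $u$ uniformly from the disk of radius $\rho$ concentric with $D_k(y)$, and put

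$$\tilde u=u+(\tilde y-y)(a_k+v_k).$$

Then $\tilde u$ is uniform on a disk of radius $\rho$ inside $D_k(\tilde y)$, and $\langle a_k',\tilde u\rangle=\langle a_k',u\rangle$.

Each of $u$ and $\tilde u$ is bad with probability at most $2^{d-1}\zeta$. If $a_j=\pm a_k$, their values for client $j$ are clean, because the disks coincide. Otherwise these values have bounded densities, so by (i) they are clean except with probability $C\zeta$. For small $\zeta$, we can therefore choose $u$ and $\tilde u$ that are both clean and not bad.

The induction hypothesis gives $H_{t-1}(u),H_{t-1}(\tilde u)\le\kappa$. Since neither model is bad, $S_t(u),S_t(\tilde u)\le\eta$. At the steps of client $k$, the two models have the same kernel $Q_s'$. The triangle inequality through this kernel gives

$$\delta_{k,t}(y,\tilde y)\le2\sqrt\eta.$$

Split $[-1,1]$ into $N$ equal intervals. By (i), each contains a clean value. Any two clean values are thus joined by at most $N$ moves of length at most $4/N$ through clean values. With (ii), this gives $H_t(w)\le4KN^2\eta$ for every clean $w$. This is at most $\kappa$ for small $\eta$, which proves the claim.

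*Contradiction.* By the claim, the average of $P_x(H_\infty(w)\le\kappa)$ over $w\in\Omega$ is at least $0.81$. So this probability is at least $0.7$ for some $w\in\mathcal G\setminus\{x\}$. The event $E=\{H_\infty(w)\le\kappa,\ \hat w=x\}$ is determined by the unerased messages. Since $x,w\in\mathcal G$, we have $P_x(E)\ge0.7-\eta$ and $P_w(E)\le\eta$. This contradicts (A.1) for small $\kappa$. □

From now on, draw $w\sim\mathcal N(0,I)$ and then $\tau\sim P_w$.

**Lemma 3.** *Let $E_n$ be the event that $Z_{k,n}>0$ for all $k$. Restricted to $E_n$, the law of $(w,\tau_n)$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\nu_n$ for some probability measure $\nu_n$.*

**Proof.** We use induction on $n$. At a server step, extend $\nu_{n-1}$ by the server's kernel.

At a step of client $k$, fix $\tau_{n-1}$. Let $\bar Q$ be the mixture of $Q_n'(\cdot\mid y')$ over the Gaussian marginal law of $y'=\langle a_k',w\rangle$. For each $y$, choose a $\bar Q$-null set $M_y$ outside which $Q_n(\cdot\mid y)\ll\bar Q$. Then $Q_n'(M_y\mid y')=0$ for almost every $y'$.

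Either $a_k'=0$, or $a_k$ and $a_k'$ are linearly independent. In both cases, the Gaussian law of $(y,y')$ is absolutely continuous with respect to the product of its marginals. Hence $Q_n'(M_y\mid y')=0$ for almost every $w$. For such $w$, a message in $M_y$ almost surely makes $Z_{k,n}$ zero. On $E_n$, the law of the new message is therefore absolutely continuous with respect to $\bar Q$. Extend $\nu_{n-1}$ by $\bar Q$ and apply Fubini's theorem. □

**Proof of Proposition 1.** Let $F$ be the event that $\hat w=w$ and no $Z_{k,t}$ tends to zero. Suppose that $F$ has positive probability. Note that $F\subseteq E_n$ for every $n$.

Since $(1-h^2)e^{h^2}\le1$, the process

$$\sqrt{Z_{k,t}}\,\exp\Big(\sum_{s\le t,\ k_s=k}h_s(w)^2\Big)$$

is a nonnegative supermartingale, and so is almost surely bounded. Thus $S_\infty(w)<\infty$ almost surely on $F$. Take $\eta$ from Lemma 2. For some $n_0$, the event $F^*=F\cap\{\sum_{t>n_0}h_t(w)^2\le\eta\}$ has positive probability.

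By Lévy's zero–one law, there is $n\ge n_0$ such that

$$\Pr(F^*\mid w,\tau_n)\ge1-\eta$$

on a subset of $E_n$ of positive probability. Here the conditional probability is computed from the kernels. By Lemma 3, there is a fixed prefix $\tau_n$ for which this inequality holds on a set of models of positive Lebesgue measure. By the Lebesgue density theorem, this set fills a fraction at least $1-\eta$ of some copy $x_0+r\Omega$.

Continue the protocol from that prefix, and substitute $w=x_0+rw'$. The substitution only reparametrizes the kernels and the output. The resulting protocol contradicts Lemma 2. □

**Proof of Theorem 1.** Compute the likelihoods with the true $w$, which equals $\hat w$ on the event considered. Almost surely $p_{k,t}(a_k)>0$. Each ratio $p_{k,t}(b)/p_{k,t}(a_k)$ is a nonnegative supermartingale and has a finite limit. Since $\mathcal A$ is countable, $a_k\in\mathcal C_k$ almost surely. Also, $b$ is discarded whenever this ratio tends to zero.

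Let $V\ne\mathbb R^d$ be spanned by a possibly empty subset of the features, and let $I=\{k:a_k\notin V\}$. For each $k\in I$, choose $a_k'\in\mathcal A$ outside $(V+\mathbb Ra_k)\setminus V$.

Fix the component of $w$ in $V$. The clients outside $I$ then have constant data and can be treated as part of the server. The projections of the $a_k$, $k\in I$, onto $V^\perp$ are nonzero and span $V^\perp$. The projection of $a_k'$ is not a nonzero multiple of the projection of $a_k$. Proposition 1 therefore applies in $V^\perp$. By Fubini's theorem, for almost every $w$, almost surely on $\{\hat w=w\}$, some $a_k'$ with $k\in I$ is discarded.

There are countably many choices of $V$ and $(a_k')_{k\in I}$, so this holds for all of them at once. Consequently, for every such $V$, some $k\in I$ satisfies

$$\mathcal C_k\subseteq(V+\mathbb Ra_k)\setminus V.$$

Otherwise we could choose every $a_k'$ from $\mathcal C_k$, and none would be discarded. Starting from $V_0=\{0\}$ and repeating this step gives (3). The last assertion follows from $a_{k_j}\in\mathcal C_{k_j}$. □

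## Appendix B. Proof of Theorem 2

**Step 1: a product prior.** Draw $y_1,\dots,y_K$ independently, with densities whose square roots are continuously differentiable and compactly supported. Choose the supports so small that $w=\sum_kB_ky_k$ has norm at most one.

Each message depends on at most one client's data. Hence the $y_k$ remain independent given $\tau_t$, and their posterior densities $f_{k,t}$ have the same regularity. Put

$$J_{k,t}=4\int\|\nabla\sqrt{f_{k,t}}\|^2.$$

Let $\bar y$ be the mean of $f_{k,t}$, and let $W=(B_k^\top B_k)^{1/2}$. Integration by parts gives

$$\beta_k=\operatorname{tr}W=-\int\langle W(y-\bar y),\nabla f_{k,t}\rangle\,dy.$$

By the Cauchy–Schwarz inequality,

$$\frac{\beta_k^2}{J_{k,t}}\le\operatorname{tr}\operatorname{Cov}(B_ky_k\mid\tau_t)\le\operatorname{tr}\operatorname{Cov}(w\mid\tau_t)\le1. \tag{B.1}$$

At the last step $n$, accuracy gives $\mathbb E[\beta_k^2/J_{k,n}]\le\alpha$. By Jensen's inequality,

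$$\mathbb E\log(J_{k,n}/\beta_k^2)\ge\log(1/\alpha). \tag{B.2}$$

Set $C_A=\frac12+\max_k\log(J_{k,0}/\beta_k^2)$.

**Step 2: the cost of one message.** Suppose that client $k$ speaks at step $t$ with density $q$, and put $\Phi(y_k)=4\int\|\nabla_{y_k}\sqrt q\|^2\,dm$. Only the posterior of $y_k$ changes, and

$$\mathbb E[J_{k,t}\mid\tau_{t-1}]=4\iint\big\|\nabla_{y_k}\big(\sqrt{f_{k,t-1}}\sqrt q\big)\big\|^2\,dy_k\,dm.$$

Expand the square. The cross term vanishes because the score has mean zero. Hence

$$\Delta_t:=\mathbb E[J_{k,t}\mid\tau_{t-1}]-J_{k,t-1}=\mathbb E[\Phi(y_k)\mid\tau_{t-1}]\in[0,\infty).$$

With $w$ fixed, the trace of the Fisher information of this message about $A_k$ is

$$4\int\big\|\nabla_{A_k}\sqrt q+(\nabla_{y_k}\sqrt q)\,w^\top\big\|_F^2\,dm,$$

where both gradients are partial derivatives. Given $\tau_{t-1}$ and $y_k$, these gradients are fixed functions of $m$, and only $w$ is random. A second moment is at least the variance. The conditional expectation of the last display is therefore at least

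$$\Phi(y_k)\operatorname{tr}\operatorname{Cov}(w\mid\tau_{t-1},y_k)\ \ge\ \Phi(y_k)\sum_{j\ne k}\frac{\beta_j^2}{J_{j,t-1}},$$

by posterior independence and (B.1).

The scores of successive messages are martingale differences, so their Fisher informations add. The supremum in (1) is at least the prior average. Thus

$$\mathcal L_k\ge\sum_{j\ne k}\beta_j^2U_{kj},\qquad U_{kj}=\mathbb E\sum_{t:\,k_t=k}\frac{\Delta_t}{J_{j,t-1}}. \tag{B.3}$$

**Step 3: a potential for each pair.** For $x,z>0$, define

$$\Psi(x,z)=2\log\max(x,z)+\frac{\min(x,z)}{\max(x,z)}.$$

Its derivative in $x$ is $1/z$ for $x\le z$, and $2/x-z/x^2$ for $x\ge z$. This derivative is continuous, positive, nonincreasing and at most $1/z$. By Jensen's inequality, every positive random variable $X$ with $x\le\mathbb EX<\infty$ satisfies

$$\mathbb E\Psi(X,z)\le\Psi(x,z)+\frac{\mathbb EX-x}{z}. \tag{B.4}$$

The same holds with the two arguments exchanged.

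Fix clients $j\ne k$ and weights $\mu_j,\mu_k>0$. Put $x_t=\mu_kJ_{k,t}/\beta_k$ and $z_t=\mu_jJ_{j,t}/\beta_j$. At most one of them changes at each step, and $\Psi(x_t,z_t)$ is bounded below by (B.1). Summing (B.4) over the steps gives

$$\mu_k^2\beta_j^2U_{kj}+\mu_j^2\beta_k^2U_{jk}\ \ge\ \mu_j\mu_k\beta_j\beta_k\,\big(\mathbb E\Psi(x_n,z_n)-\Psi(x_0,z_0)\big).$$

By symmetry, assume that $x_0\ge z_0$. The bracket is then at least $2\,\mathbb E\log(x_n/x_0)-1$, which is at least $2R$ by (B.2). Hence

$$\mu_k^2\beta_j^2U_{kj}+\mu_j^2\beta_k^2U_{jk}\ge2R\,\mu_j\mu_k\beta_j\beta_k. \tag{B.5}$$

**Step 4: choosing the weights.** Let all sums range over the clients with finite leakage. If there are none, (4) is trivial. Summing (B.5) over pairs and using (B.3) gives

$$\sum_k\mu_k^2(\mathcal L_k+\beta_k^2R)\ge R\Big(\sum_k\mu_k\beta_k\Big)^2.$$

Take $\mu_k=\beta_k/(\mathcal L_k+\beta_k^2R)$, and write $Y=\sum_k\beta_k^2/(\mathcal L_k+\beta_k^2R)$. The inequality becomes $Y\ge RY^2$. Thus $RY\le1$, which is (4). □

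## Appendix C. Proof of Theorem 3

**Smoothness.** The first message has a product density whose square root has factors proportional to $(1-u^2)_+^2$. This is continuously differentiable and has finite, constant Fisher information. The later messages are Gaussian, with means polynomial in the data and covariances determined by the history. Assumption 3 therefore holds.

**Accuracy.** Condition on $\tilde A$, whose entries are within $s$ of those of $A$. For small $s$, it is invertible. The normalized error $u_i=(w-w^{(i)})/r_i$ satisfies

$$u_{i+1}=Mu_i-\sqrt\gamma\sum_k\tilde B_k\tilde\Lambda_k^{-1/2}g_{k,i},$$

$$M=\frac{I-\gamma\sum_k\tilde B_k(2I-A_k\tilde B_k)A_k}{\sqrt{1-\gamma}},$$

where we used $\gamma c^2=1-\gamma$.

At $\tilde A=A$, we have $A_kB_k=I$ and $\sum_kB_kA_k=I$. Then $M=\sqrt{1-\gamma}\,I$, and the stationary covariance is

$$\Sigma=\sum_kB_k\Lambda_k^{-1}B_k^\top.$$

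By (2), $\operatorname{tr}(B_k\Lambda_k^{-1}B_k^\top)=\theta_k$ and $\operatorname{tr}\Lambda_k=\beta_k^2/\theta_k$.

For small $s$, the operator norm of $M$ is at most some $\lambda<1$, uniformly over the possible $\tilde A$. The stationary covariance $\tilde\Sigma$ is then continuous in $\tilde A$, and

$$\mathbb E[u_iu_i^\top\mid\tilde A]\preceq\tilde\Sigma+\lambda^{2i}\|w\|^2I. \tag{C.1}$$

For $\|w\|\le1$, this gives $\mathbb E\|w^{(T)}-w\|^2\le C_1(1+c^{-2})^{-T}$ with some $C_1\ge1$. The stated $T$ is therefore enough for accuracy $\alpha$. For every $w$, the mean squared errors are summable, so $w^{(i)}\to w$ almost surely.

**Leakage.** The first message contributes a constant that is independent of $\alpha$. In round $i$, given the history, the mean of $m_{k,i}$ is $(2I-A_k\tilde B_k)A_k(w-w^{(i)})$. Its derivative with respect to $A_k$, in the direction of a matrix $X$, is

$$r_i\big[(2I-A_k\tilde B_k)Xu_i-X\tilde B_kA_ku_i\big].$$

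The trace of the conditional Fisher information is thus

$$\frac1{c^2}\sum_X\Big\|\tilde\Lambda_k^{1/2}\big[(2I-A_k\tilde B_k)Xu_i-X\tilde B_kA_ku_i\big]\Big\|^2,$$

where $X$ ranges over the standard basis of $\mathbb R^{n_k\times d}$. This is a nonnegative quadratic form in $u_i$, with coefficients continuous in $\tilde A$. At $\tilde A=A$, it equals

$$c^{-2}\operatorname{tr}(\Lambda_k)\,\|(I-B_kA_k)u_i\|^2.$$

We have $(I-B_kA_k)B_k=0$, and $(I-B_kA_k)B_j=B_j$ for $j\ne k$. The mean of this form under the covariance $\Sigma$ is therefore

$$c^{-2}\,\frac{\beta_k^2}{\theta_k}\sum_{j\ne k}\theta_j=c^{-2}\beta_k^2\Big(\frac1{\theta_k}-1\Big).$$

By continuity and (C.1), for small $s$, round $i$ contributes at most $1+\varepsilon$ times this quantity, plus $O(\lambda^{2i})$. Summing over the $T$ rounds proves (5). □
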